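# Exact Sampling of Finite-Alphabet 2-D Diracs, Lines and Polygons From Linearly Many Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider periodic two-dimensional (2-D) signals made up of Diracs, line segments and polygons with $M$ vertices in total. The weights are taken from a known finite alphabet, and every object is contained in the half-open period cell. Locations and slopes are otherwise arbitrary. We show that one fixed set of $\mathcal O(M)$ Fourier series coefficients determines all such signals. The constant depends only on the alphabet and is absolute for rational alphabets. This order is optimal, whereas a lowpass set needs on the order of $M\log M$ coefficients even for Diracs of unit weight. The main step is a sublinear detection result for Diracs at rational locations on the circle, obtained from the arithmetic of roots of unity. The theorem concerns uniqueness from exact data. It gives neither a bound on the magnitude of the frequencies nor an efficient reconstruction algorithm.**

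***Index Terms*—Finite alphabets, finite rate of innovation, Fourier series, polygons, roots of unity, signals of finite complexity.**

## I. Introduction

Sampling theory for parametric signals starts from the expectation that the number of measurements should match the number of degrees of freedom. In one dimension this expectation is met: a periodic stream of $M$ Diracs is determined by $2M+1$ Fourier series coefficients [1]. Maravić and Vetterli [2] asked whether $\mathcal O(M)$ samples also suffice in two dimensions, for Diracs, lines and polygons. They obtained this count when the Diracs or vertices have distinct coordinates. For arbitrary sets of Diracs they needed $\mathcal O(M^2)$ coefficients.

Later work reduced the gap. A linear count is possible for Diracs if the frequencies are chosen adaptively [3], but the four fixed lines proposed in [3] do not always suffice [4]. Sauer [5] and Diederichs, Kolountzakis and Papageorgiou [6] showed that a hyperbolic cross of $\mathcal O(M\log M)$ coefficients determines any $M$ weighted Diracs. Whether some fixed set of linear size suffices is left open in [6]. For polygons, an adaptive scheme is given in [7]. Kolountzakis and Spyridakis [8] found a fixed set of size $\mathcal O(k^2M\log M)$ for polygons with $k$ slopes. This is $\mathcal O(M^3\log M)$ in general, and they ask for a count closer to the number of parameters.

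In this paper, we determine the exact order when the weights belong to a known finite alphabet and the objects lie in the cell $[0,1)^2$. We prove that $\Theta(M)$ fixed coefficients are necessary and sufficient, for Diracs, lines and polygons simultaneously. No separation or general position is assumed. In particular, every multiset of $M$ points on the torus, and every bilevel $M$-gon in the cell, is determined by $CM$ fixed coefficients, with $C$ an absolute constant. No lowpass set achieves this for point sets. Unlike [5], [6] and [8], we do not treat arbitrary complex weights, and our frequencies are not explicit.

The proof uses several known techniques. We sample along rows of decreasing length, as in [6]. The logarithm in that scheme comes from the need for $s$ rows to detect $s$ Diracs on a horizontal line. We show that $\mathcal O(s/\log^2 s)$ rows are enough when the Diracs differ by rational shifts. This relies on Galois conjugation, which has been used for integer arrays on a known grid [9], on the theory of vanishing sums of roots of unity [10], [11], and on a superimposed code [12]. Irrational shifts and unknown slopes are handled by a dimension estimate. Frequencies are then selected one at a time so as to lower the dimension, in the spirit of [13] and [14].

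The paper is organized as follows. Section II defines the signals. Section III solves the one-dimensional detection problem, and Section IV derives the dimension estimate. The sampling theorem is proved in Section V. Lower bounds and limitations are given in Section VI. Each result is stated after the argument that proves it.

## II. Two-Dimensional Signals With Finite-Alphabet Weights

### A. Signal Model

We take the period to be one in both directions and write $\mathbb T=\mathbb R/\mathbb Z$ and $e(u)=\exp(-2\pi\mathrm i u)$. Let $\mathcal A$ be a nonempty finite set of nonzero complex numbers. The class $\mathcal S(M,\mathcal A)$ consists of the periodic signals given on one period by
$$g=\sum_k\alpha_kg_k,\qquad \alpha_k\in\mathcal A .$$
Each $g_k$ is a unit Dirac (one vertex), the arc length measure of a closed segment (two vertices), or the indicator of a closed simple polygon. Every object is contained in $[0,1)^2$, and there are at most $M$ vertices in total. Objects may cross, overlap or coincide.

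The Fourier transform of one period is $\hat g(\omega)=\int e(\omega\cdot z)\,dg(z)$, and its values at $\omega\in\mathbb Z^2$ are the Fourier series coefficients. A set $\Omega\subset\mathbb Z^2$ *determines* the class if any two of its signals with the same coefficients on $\Omega$ are equal as measures.

The alphabet enters the sample count through one integer. Choose a basis $\beta_1,\dots,\beta_d$ of the span of $\mathcal A$ over the field generated by all roots of unity. The coordinates of the elements of $\mathcal A$ lie in $\mathbb Q(\zeta_f)$ for some $f$, where $\zeta_f=e(1/f)$. Put
$$V=\mathbb Q(\zeta_f)\beta_1\oplus\dots\oplus\mathbb Q(\zeta_f)\beta_d .$$
A sum of roots of unity with coefficients in $V$ vanishes if and only if each of its $d$ coordinate sums vanishes. For rational alphabets we can take $f=1$.

### B. Fourier Series

Let $\omega=(m,n)$. A segment of slope $a$, with left endpoint $v$ and right endpoint $v'$, has transform
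$$\sqrt{1+a^2}\;\frac{e(\omega\cdot v)-e(\omega\cdot v')}{2\pi\mathrm i\,(m+an)} .$$
A vertical segment gives the same difference divided by $2\pi\mathrm i\,n$. Integrating first in $y$, we see that the transform of a polygon is a sum over its nonvertical edges of the terms
$$\pm\frac{e(\omega\cdot v)-e(\omega\cdot v')}{(2\pi\mathrm i)^2\,n(m+an)} .$$

Now let $g\neq0$ be the difference of two signals in $\mathcal S(M,\mathcal A)$. After collecting equal terms and discarding zero terms, we obtain
$$\hat g(\omega)=\sum_{\ell=1}^{L}\frac{\lambda_\ell}{q_\ell(\omega)}\sum_{k:\ \ell(k)=\ell}c_k\,e(\omega\cdot v_k) \tag{1}$$
for real $\omega$ at which no denominator vanishes. We call $\ell(k)$ the *label* of the $k$th term. Let $N$ be the least power of two with $N\ge4M$. The data in (1) have the following properties.

- There are between $1$ and $N$ terms, and every label is used.
- The $\lambda_\ell$ are nonzero. The $q_\ell$ are distinct polynomials, each of one of the forms $1$, $n$, $m+an$, $n(m+an)$ with $a\in\mathbb R$.
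- Each $c_k$ is a nonzero sum of at most $N$ elements of $\mathcal A\cup(-\mathcal A)$. In particular, $c_k\in V$.
- Terms with the same label have distinct locations $v_k=(x_k,y_k)\in\mathbb T^2$. Here we use that the objects lie in $[0,1)^2$.

Any collection $\theta$ of data with these properties is called a *pattern*. Define
$$\Phi_\theta(\omega)=\sum_kc_kR_{\ell(k)}(\omega)\,e(\omega\cdot v_k),\qquad R_\ell=\lambda_\ell\prod_{\ell'\neq\ell}q_{\ell'} . \tag{2}$$
The polynomials $R_\ell$ are linearly independent. Indeed, a relation among the $1/q_\ell$ splits by degree of homogeneity, and within each degree the poles distinguish the terms.

For the pattern of $g$, continuity gives $\Phi_\theta=\hat g\prod_\ell q_\ell$ at every frequency. It is therefore enough to find a set $\Omega$ such that no $\Phi_\theta$ vanishes on all of $\Omega$.

The *type* of a pattern records the labels, the weights $c_k$ and the form of each $q_\ell$. There are finitely many types. We regard the patterns of one type as points of a real Euclidean space. The coordinates are the slopes and the real and imaginary parts of $\lambda_\ell$, $e(x_k)$ and $e(y_k)$. For fixed $\omega\in\mathbb Z^2$, the value $\Phi_\theta(\omega)$ is a complex-valued polynomial in these coordinates.

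## III. Diracs at Rational Locations in One Dimension

Let $G=\mathbb Q/\mathbb Z$. In this section, a *measure* is a finitely supported function $\nu$ on $G$. It is *rational* if its values are rational, and $|\nu|$ denotes the size of its support. A positive integer $t$ *detects* $\nu$ if
$$\hat\nu(t)=\sum_x\nu(x)e(tx)\neq0 .$$
The integers $1,\dots,s$ detect every nonzero measure with $|\nu|\le s$. We will find a smaller set that does so for measures with values in $V$.

### A. Roots of Unity

For a set $S$ of primes, an *$S$-number* is a positive integer whose prime factors all lie in $S$. Let $G_S$ be the subgroup of elements of $G$ whose order is an $S$-number, and let $K_S$ be the field generated by $e(G_S)$. We write $G_{\ge P}$ when $S$ consists of all primes at least $P$. We use three known facts.

**(F1)** If $S$ and $S'$ are disjoint, then $G_{S\cup S'}=G_S\oplus G_{S'}$, and $K_S$ and $K_{S'}$ are linearly disjoint over $\mathbb Q$. Automorphisms of the two fields can thus be prescribed independently. If no prime in $S$ divides $u$, then $e(x)\mapsto e(ux)$ defines an automorphism of $K_S$.

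**(F2)** A sequence $j\mapsto\sum_xb_xe(jx)$ with at most $n$ distinct nodes $x\in\mathbb T$ and coefficients not all zero cannot vanish at $n$ consecutive integers (Vandermonde).

**(F3)** (Conway and Jones [11], refining Mann [10].) Suppose $\sum_{k=1}^nc_ke(x_k)=0$, with nonzero rational $c_k$ and distinct $x_k\in G$, and suppose that no nonempty proper subsum vanishes. Then the order $r$ of the group generated by the differences $x_k-x_1$ is squarefree, and
$$\sum_{p\mid r}(p-2)\le n-2 .$$

Every vanishing sum can be partitioned into such minimal subsums. This has two consequences.

**(F4)** If all primes in $S$ are at least $P$, then any set of fewer than $P$ elements of $e(G_S)$ is linearly independent over $\mathbb Q$. By (F1), it is also linearly independent over $K_{S'}$ for $S'$ disjoint from $S$.

**(F5)** Put $D=(fN)!$. If a sum of at most $N$ terms $c_ke(x_k)$, with $c_k\in V$ and $x_k\in G$, vanishes, then the terms having any given value of $Dx_k\in G$ sum to zero.

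To obtain (F5), take coordinates in $V$, expand each coordinate in powers of $\zeta_f$, and merge equal roots of unity. The resulting rational relations have at most $fN$ terms, so $r$ divides $D$ in each minimal subsum. Since $f$ also divides $D$, the expansion does not change the value of $Dx_k$.

### B. Splitting by Primes

Let $S$ and $S'$ be disjoint, and let $\nu$ be a rational measure on $G_S\oplus G_{S'}$. Its *slices* are the measures $\nu_x(y)=\nu(x+y)$ on $G_{S'}$, indexed by $x\in G_S$.

Suppose that $n$ slices are nonzero and that an $S'$-number $u$ detects one of them. By (F2), there is an integer $j$ with $1\le j\le n$ and
$$\sum_x\hat\nu_x(u)\,e(jx)\neq0 .$$
Write $j=mj'$, where $m$ is an $S$-number and $j'$ has no prime factor in $S$. By (F1), there is an automorphism that sends $e(j'x)$ to $e(ux)$ for $x\in G_S$ and $e(y)$ to $e(my)$ for $y\in G_{S'}$. It maps the above sum to $\hat\nu(mu)$. This proves the following.

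*Proposition 1:* If a rational measure $\nu$ on $G_S\oplus G_{S'}$ has $n$ nonzero slices and an $S'$-number $u$ detects one of them, then $mu$ detects $\nu$ for some $S$-number $m\le n$. In particular (take $S'$ empty), every nonzero rational measure $\nu$ on $G_S$ is detected by an $S$-number not exceeding $|\nu|$.

### C. Locations Involving Only Large Primes

Fix an integer $i\ge2$ and put $P=i^7$. Let $\nu$ be a nonzero rational measure on $G_{\ge P}$ with $|\nu|\le iP$, and suppose that $1$ does not detect it. Since $iP<P^2$, Proposition 1 shows that some prime $p\in[P,iP]$ detects $\nu$. We show that many multiples of $p$ do so as well.

Partition the sum $\hat\nu(1)=0$ into minimal vanishing subsums. By (F3), each has at least $P$ terms, so there are at most $i$ of them. Also by (F3), the orders $r$ of these subsums involve at most $iP/(P-2)\le2i$ primes altogether.

Let $S$ consist of these primes and $p$, and let $S'$ consist of the remaining primes at least $P$. The support of $\nu$ meets at most $i$ cosets of $G_S$. Hence
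$$\hat\nu(p)=\sum_{y\in Y}b_y\,e(py),\qquad b_y=\sum_{x\in G_S}\nu(x+y)e(px)\in K_S,$$
where $Y\subset G_{S'}$ and $|Y|\le i$. Choose $y_0$ with $b_{y_0}\neq0$. For each other $y\in Y$, choose a prime dividing the order of $y-y_0$. Let $F$ consist of the chosen primes together with $S\setminus\{p\}$. Then $|F|<3i$ and $p\notin F$.

Let $u$ be a product of primes outside $F\cup\{p\}$. Then
$$\hat\nu(pu)=\sum_{y\in Y}b'_y\,e(puy),$$
where $b'_y\in K_S$ is a Galois conjugate of $b_y$. By the choice of $F$, we have $puy\neq puy_0$ for $y\neq y_0$. Since $|Y|<P$, fact (F4) gives $\hat\nu(pu)\neq0$.

We now choose products that serve all $p$ and $F$, using the construction of [12]. Take a prime $q\in[i^4,2i^4]$, and identify the primes in $[P,iP]$ with distinct points of the plane $\mathbb F_q^2$. Fix $3i$ directions in this plane. For every line in one of these directions, form the product of the primes on it. Let $U_i$ consist of these products and the number $1$.

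The $3i$ lines through $p$ have no other point in common pairwise, so one of them avoids $F$. Its product detects $\nu$. We have thus obtained the following.

*Proposition 2:* For $i\ge2$, there is a set $U_i$ of at most $6i^5+1$ positive integers, with no prime factor below $i^7$, such that every nonzero rational measure $\nu$ on $G_{\ge i^7}$ with $|\nu|\le i^8$ is detected by an element of $U_i$.

### D. A Sublinear Set of Frequencies

Let $s\ge3$, $h=\lceil\log^3s\rceil$ and $P_i=i^7$. Let $T_0(s)$ be the union of the following sets of positive integers:

1. the products $mu$ with $i\ge h$, $m\le s/P_i$ and $u\in U_i$;
2. the integers up to $s$ whose prime factors are all below $P_h$;
3. the integers up to $2^7s/h$;
4. the integers up to $s$ that are divisible by a product of two integers from the same interval $[P_{i-1},P_i)$, for some $i>h$.

The first and fourth sets have at most
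$$s\sum_{i\ge h}\frac{6i^5+1}{i^7}\qquad\text{and}\qquad s\sum_{i>h}\Big(\frac{P_i-P_{i-1}}{P_{i-1}}\Big)^2$$
elements, and both bounds are $\mathcal O(s/h)$. By Rankin's bound, the size of the second set is at most
$$s^{21/22}\prod_{p<P_h}\big(1-p^{-21/22}\big)^{-1}\le s^{21/22}\exp\big(\mathcal O(P_h^{1/22})\big).$$
Since $P_h=\mathcal O(\log^{21}s)$, it follows that $|T_0(s)|=\mathcal O(s/\log^3s)$.

Let $\nu$ be a nonzero rational measure with $|\nu|\le s$. Put $\nu_1=\nu$. Given $\nu_i$ on $G_{\ge P_i}$, slice it with $S$ equal to the set of primes in $[P_i,P_{i+1})$. Let $\nu_{i+1}$ be a nonzero slice of smallest support, and write $s_i=|\nu_i|$. The number of nonzero slices of $\nu_i$ is at most $s_i/s_{i+1}$. Repeated use of Proposition 1 gives:

$(*)$ If $u$ detects $\nu_j$ and has no prime factor below $P_j$, and $i\le j$, then $mu$ detects $\nu_i$ for some $m\le s_i/s_j$ whose prime factors lie in $[P_i,P_j)$.

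Let $i$ be the least index with $i\ge h$ and $s_i\le iP_i$. There are three cases.

*Case 1: $s_i\ge P_i$.* Some $u\in U_i$ detects $\nu_i$. By $(*)$, an element of the first set detects $\nu$.

*Case 2: $s_i<P_i$ and $i=h$.* By (F4), the number $1$ detects $\nu_h$. By $(*)$, an element of the second set detects $\nu$.

*Case 3: $s_i<P_i$ and $i>h$.* Again $1$ detects $\nu_i$. Hence $\nu_{i-1}$ is detected by some $t'\le s_{i-1}$ whose prime factors lie in $[P_{i-1},P_i)$. In turn, $\nu$ is detected by $t=mt'$ for some $m\le s/s_{i-1}$. If $t'$ is composite, then $t$ is in the fourth set. Otherwise $t'<P_i$. The minimality of $i$ gives $s_{i-1}>(i-1)P_{i-1}$, so
$$t\le\frac{sP_i}{(i-1)P_{i-1}}\le\frac{2^7s}{h},$$
and $t$ is in the third set.

Thus every nonzero rational measure with $|\nu|\le s$ is detected by an element of $T_0(s)$.

### E. General Alphabets

Now let $\nu\neq0$ take values in $V$, with $|\nu|\le s$. By passing to a nonzero coordinate, we may assume that its values lie in $\mathbb Q(\zeta_f)$. For a unit $a$ modulo $f$, let $\nu^{(a)}$ be the conjugate of $\nu$ under $\zeta_f\mapsto\zeta_f^a$.

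For a suitable $\gamma\in\mathbb Q(\zeta_f)$, the trace of $\gamma\nu$ is a nonzero rational measure. This trace is a linear combination of the $\nu^{(a)}$. Therefore some $t\in T_0(s)$ detects some $\nu^{(a)}$.

For each unit $a$, fix in advance a set $\Pi_a$ of $\kappa=\lfloor\log_2s\rfloor+1$ primes that exceed $\max(s,f)$ and are congruent to $a^{-1}$ modulo $f$. Such primes exist by Dirichlet's theorem. Let $S=\Pi_a$, and let $S'$ consist of all other primes, so that $\zeta_f\in K_{S'}$. For $z\in G_S$, put
$$b(z)=\sum_{x\in G_S:\ tx=z}\ \sum_{y\in G_{S'}}\nu^{(a)}(x+y)\,e(ty)\in K_{S'} .$$
Since $t$ detects $\nu^{(a)}$, the function $b$ is nonzero. Its support has at most $s$ points.

Suppose that, for every $p\in S$, the function $b$ sums to zero on each coset of the subgroup of order $p$. Then, for every $p\in S$, each support point has a second support point differing from it by an element of order $p$. These subgroups are independent, so induction on their number gives at least $2^\kappa>s$ support points. This is impossible.

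Hence, for some $p\in S$, one of these coset sums is nonzero, and (F4) gives
$$\sum_zb(z)e(pz)\neq0 .$$
Apply the automorphism that fixes $K_S$ and sends $e(y)$ to $e(py)$ for $y\in G_{S'}$. It changes $\nu^{(a)}$ into $\nu$, so it maps this sum to $\hat\nu(tp)$.

Let $T(s)$ consist of the products $tp$ with $t\in T_0(s)$ and $p\in\bigcup_a\Pi_a$, and set $T(1)=T(2)=T(3)$. Writing $\phi$ for Euler's function, we arrive at the main result of this section.

*Proposition 3:* For every $s\ge1$, there is a set $T(s)$ of positive integers with
$$|T(s)|\le C_0\,\phi(f)\,\frac{s}{\log^2(2s)}$$
such that every nonzero $V$-valued measure $\nu$ on $\mathbb Q/\mathbb Z$ with $|\nu|\le s$ is detected by an element of $T(s)$. The constant $C_0$ is absolute.

## IV. Periodic Sets of 2-D Diracs

The inner sums in (1) are the Fourier series coefficients of sets of 2-D Diracs. We construct an auxiliary frequency set of linear size and show that patterns visible at few of its frequencies have few degrees of freedom.

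### A. Rows of Frequencies

List the distinct elements of $T(1),T(2),T(4),\dots,T(N)$ as $t_1,t_2,\dots$, in order of first appearance. If $t_r$ first appears in $T(2^i)$, put $N_r=2N/2^i$. *Row $r$* is the set
$$\{(t_r,j):\ j\in\mathbb Z,\ |j|\le2N_r\}.$$
Let $\Sigma$ be the union of the rows. By Proposition 3,
$$|\Sigma|\le9N\sum_{i\ge0}\frac{|T(2^i)|}{2^i}=\mathcal O\big(\phi(f)N\big), \tag{3}$$
because $\sum_i(i+1)^{-2}$ converges.

Fix a pattern $\theta$. Two terms belong to the same *cluster* if they have the same label and their locations differ by a rational vector. A frequency $\sigma$ is *visible* if
$$\sum_{k\in\mathcal C}c_ke(\sigma\cdot v_k)\neq0$$
for at least one cluster $\mathcal C$. Let $I=I(\theta)$ be the set of visible frequencies in $\Sigma$, and let $\gamma_r$ be the number of them in row $r$.

### B. Linear Relations Among the Locations

Consider all triples $(\sigma,k,l)$ such that $\sigma\in\Sigma$, the terms $k$ and $l$ lie in the same cluster, and
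$$D\,\sigma\cdot(v_k-v_l)=0\quad\text{in }\mathbb T . \tag{4}$$
Let $H$ be the group of all location vectors that satisfy (4) for these triples. It contains the location vector of $\theta$. As $\theta$ varies, only finitely many groups $H$ occur.

Let $W$ be the real vector space of families $w=(w_k)$, with $w_k\in\mathbb R^2$, such that $\sigma\cdot(w_k-w_l)=0$ for the same triples. The group $H$ is a real algebraic set of dimension $\dim W$. Each cluster can be translated separately, so
$$\dim W\ge2L . \tag{5}$$

If $\sigma\in\Sigma\setminus I$, then every cluster sum vanishes. Up to a common factor, such a sum is a combination of roots of unity with coefficients in $V$. By (F5), it splits into vanishing subsums within which (4) holds. For $w\in W$, the value $\sigma\cdot w_k$ is constant on each of these subsums. Therefore
$$\sum_{k:\ \sigma\cdot w_k=\beta}c_k\,e(\sigma\cdot v_k)=0\qquad(\sigma\in\Sigma\setminus I,\ w\in W,\ \beta\in\mathbb R). \tag{6}$$

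Two terms $k$ and $l$ belong to the same *block* if $w_k=w_l$ for all $w\in W$. Each block $b$ lies within a cluster, and we write $w_b$ for the common value. Put
$$E_b(\sigma)=\sum_{k\in b}c_ke(\sigma\cdot v_k).$$
Divide $b$ into *fibers* according to the value of $y_k$, and let $n_b$ be the number of fibers. After a translation, the $x$ coordinates and weights of a fiber form a nonzero $V$-valued measure on $G$.

The block is *active in row $r$* if $t_r$ detects one of its fibers. In that case, (F2) shows that $E_b(t_r,j)$ cannot vanish at $n_b$ consecutive integers $j$. If the block is not active, then $E_b(t_r,j)=0$ for all $j$.

Since $T(N)$ detects every fiber, each block has a first active row, which we denote by $r(b)$. Suppose that $t_{r(b)}$ first appears in $T(2^i)$. If $i\ge1$, no element of $T(2^{i-1})$ detects any fiber of $b$, so every fiber has more than $2^{i-1}$ terms. Thus $n_b\le2|b|/2^i$, which is also true for $i=0$. Summing over blocks gives
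$$\sum_{b:\ r(b)=r}n_b\le N_r . \tag{7}$$

### C. The Dimension Estimate

Call a block $b$ *heavy* if $n_b>N_r/(\gamma_r+1)$, where $r=r(b)$. By (7), at most $\gamma_r$ heavy blocks have $r(b)=r$. There are thus at most $|I|$ heavy blocks in all. We claim that an element of $W$ that vanishes on all heavy blocks is zero.

Suppose that $w\neq0$ is such an element. Among the blocks with $w_b\neq0$, choose $b_0$ with the smallest value of $r=r(b_0)$. Let $\mathcal B$ be the set of blocks that are active in row $r$ and have $w_b\neq0$. Every $b\in\mathcal B$ has $r(b)=r$ and is not heavy.

Since $t_r\neq0$, the affine function $j\mapsto(t_r,j)\cdot w_{b_0}$ is not identically zero. After replacing $w$ by $-w$ if necessary, it is positive on a set $J$ equal to either $\{1,\dots,2N_r\}$ or $\{-2N_r,\dots,-1\}$. For $j\in J$, the maximum of $(t_r,j)\cdot w_b$ over the blocks active in row $r$ is then attained only in $\mathcal B$.

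This property is preserved by small perturbations of $w$. Choose a nearby $w'\in W$ for which different blocks have different values $w'_b$. This is possible because only finitely many proper subspaces of $W$ must be avoided.

The affine functions $j\mapsto(t_r,j)\cdot w'_b$ of the active blocks are now distinct. Their upper envelope partitions the real line into intervals, closed on the left and open on the right, with at most one interval for each block. In the interior of its interval, a block is the only active maximizer. Only blocks in $\mathcal B$ have intervals that meet $J$.

Let $j\in J$ be interior to the interval of $b$, with $(t_r,j)\notin I$. Apply (6) to $w'$, with $\beta=(t_r,j)\cdot w'_b$. The sum runs over $b$ and possibly some inactive blocks, and the latter contribute zero. Hence $E_b(t_r,j)=0$.

Let $\mu_b$ be the number of $j\in J$ in the interval of $b$ with $(t_r,j)\in I$. Apart from the left endpoint, the other elements of $J$ in this interval form at most $\mu_b+1$ runs of consecutive zeros of $E_b(t_r,\cdot)$. Each run has length less than $n_b$. The interval therefore contains at most
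$$1+\mu_b+(\mu_b+1)(n_b-1)=(\mu_b+1)n_b$$
elements of $J$. We have $\sum_b\mu_b\le\gamma_r$, and no block in $\mathcal B$ is heavy. Together with (7), this gives
$$2N_r=|J|\le\sum_{b\in\mathcal B}(\mu_b+1)n_b\le\gamma_r\frac{N_r}{\gamma_r+1}+N_r<2N_r .$$
This contradiction proves the claim.

It follows that $\dim W\le2|I|$. By (5), we also have $1\le L\le|I|$. The $\lambda_\ell$ and the slopes contribute at most $3L$ further real parameters. Defining the dimension of a set as that of its real Zariski closure, we can summarize the section as follows.

*Proposition 4:* Every pattern has a visible frequency in $\Sigma$. For each type and each nonempty $I\subset\Sigma$, the patterns of that type with $I(\theta)=I$ form a set of dimension at most $5|I|$.

## V. Sampling Theorem for Diracs, Lines and Polygons

### A. Choice of One Frequency

Visibility of $\sigma$ does not imply $\Phi_\theta(\sigma)\neq0$, since different clusters may cancel. We remove this cancellation by moving within a residue class of $\sigma$.

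Suppose that $\sigma$ is visible for each of finitely many patterns. Their locations generate a finitely generated subgroup $\Gamma\subset\mathbb T^2$. Let $Q$ be the order of its torsion subgroup. Then $Q\Gamma$ is a free abelian group, and two locations differ by a rational vector exactly when they have the same image under multiplication by $Q$.

For each of the patterns and for $\eta\in\mathbb Z^2$, equation (2) gives
$$\Phi_\theta(\sigma+Q\eta)=\sum_{z\in Q\Gamma}e(\eta\cdot z)\sum_{\ell}R_\ell(\sigma+Q\eta)\sum_{\substack{k:\ \ell(k)=\ell\\ Qv_k=z}}c_ke(\sigma\cdot v_k).$$
The nonempty innermost sums are the cluster sums, and at least one is nonzero. Since the $R_\ell$ are linearly independent, the right side is a nonzero element of the group ring $\mathbb C[\eta_1,\eta_2][Q\Gamma]$.

This ring is a ring of Laurent polynomials and has no zero divisors. The product of these elements over all the given patterns is therefore nonzero. Distinct characters of $\mathbb Z^2$ are linearly independent over the polynomials, so the product is nonzero at some $\eta\in\mathbb Z^2$. We have proved the following.

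*Proposition 5:* If $\sigma$ is visible for each of finitely many patterns, there is one frequency $\omega\in\mathbb Z^2$ with $\Phi_\theta(\omega)\neq0$ for all of them.

### B. Construction of the Sampling Set

Divide the patterns into finitely many *families* according to their type and their set $I(\theta)$. Start with $\Omega$ empty. A pattern *survives* if $\Phi_\theta$ vanishes on the current set $\Omega$. For each $\sigma\in\Sigma$, carry out the following steps six times.

- For every family with $\sigma\in I$, take the real Zariski closure of its surviving patterns. Choose a surviving pattern of that family in each irreducible component.
- By Proposition 5, choose $\omega$ such that $\Phi_\theta(\omega)\neq0$ for all the chosen patterns.
- Add $\omega$ to $\Omega$.

The first step is possible because every irreducible component of the closure of a set meets that set. The polynomial $\theta\mapsto\Phi_\theta(\omega)$ does not vanish identically on any of the components. A proper algebraic subset of an irreducible real algebraic set has smaller dimension [15]. Thus, in each family with $\sigma\in I$ that still has survivors, their dimension falls by at least one.

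A family with visible set $I$ is treated $6|I|$ times. By Proposition 4, we have $|I|\ge1$, and the initial dimension is at most $5|I|$. No pattern survives at the end. Since $|\Omega|\le6|\Sigma|$ and $N<8M$, Section II-B and (3) give our main result.

***Theorem 1:*** *There is an absolute constant $C$ with the following property. For every finite alphabet $\mathcal A$ and every $M\ge1$, there is a set $\Omega\subset\mathbb Z^2$, depending only on $M$ and $\mathcal A$, with*
$$|\Omega|\le C\,\phi(f)\,M,$$
*that determines all signals made up of Diracs, segments and polygons contained in $[0,1)^2$, with weights in $\mathcal A$ and at most $M$ vertices in total. Here $f$ is the integer associated with $\mathcal A$ in Section II-A. If $\mathcal A\subset\mathbb Q$, then $|\Omega|\le CM$, whatever the size of the alphabet.*

The coefficients can be acquired by filtering and sampling. Filter the signal with a kernel whose spectrum is $\Omega$, and choose $\tau\in\mathbb R^2$ so that the numbers $\omega\cdot\tau$, $\omega\in\Omega$, are distinct modulo one. The samples at $0,\tau,\dots,(|\Omega|-1)\tau$ then give the coefficients through a Vandermonde system.

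For a rational alphabet, a suitable $\Omega$ is computable in principle. The absence of surviving patterns is a first-order statement over the real numbers. It can be decided by the Tarski–Seidenberg procedure [15], so a search over sets of the stated size terminates.

## VI. Lower Bounds and Limitations

### A. Number of Coefficients

Sets of $M$ distinct Diracs of one fixed weight depend locally on $2M$ real parameters. So do simple $M$-gons, for $M\ge3$. If $\Omega$ determines either class, its coefficients give a continuous injection from an open subset of $\mathbb R^{2M}$ into $\mathbb R^{2|\Omega|}$. Invariance of domain yields $|\Omega|\ge M$. The order in Theorem 1 is therefore optimal.

### B. Lowpass Sets

Call $\Omega$ *lowpass* if, together with $(m,n)$, it contains every $(m',n')$ with $|m'|\le|m|$ and $|n'|\le|n|$. Rectangles and symmetric hyperbolic crosses are of this kind.

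For positive integers $a$ and $b$, divide the points
$$\Big(\frac{j}{2a},\frac{k}{2b}\Big),\qquad 0\le j<2a,\quad 0\le k<2b,$$
into two sets according to the parity of $j+k$. Each set has $2ab$ points. Their coefficients differ only when $m\equiv a\pmod{2a}$ and $n\equiv b\pmod{2b}$, which forces $|m|\ge a$ and $|n|\ge b$.

A lowpass set that determines all sets of at most $M$ unit Diracs must therefore contain every $(a,b)$ with $2ab\le M$. It has at least $(\tfrac12-o(1))M\log M$ elements.

### C. The Boundary of the Cell and Stability

Let $p$ and $q$ be coprime positive integers with $p+q\le M/6$. Divide $[0,1]^2$ into two regions according to whether the fractional part of $px+qy$ is below or above $1/2$. Each region consists of $p+q$ convex polygons with at most six vertices each. The difference of the two indicators is a square wave, whose spectrum lies on the odd multiples of $(p,q)$.

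For large $M$, there are at least $cM^2$ such pairs $(p,q)$, where $c>0$ is absolute, and they lie on different lines through the origin. Any set of fewer than $cM^2$ frequencies thus fails to distinguish the two regions for some pair. This shows that $[0,1)^2$ cannot be replaced by the closed square in Theorem 1.

Shrinking both regions by a factor $1-\varepsilon$ gives two signals in $\mathcal S(M,\{1\})$. As $\varepsilon\to0$, their $L^1$ distance tends to one, while the differences of their sampled coefficients tend to zero. Hence no set of fewer than $cM^2$ coefficients permits uniformly stable $L^1$ recovery of all such polygonal regions. We collect these conclusions below.

*Proposition 6:* A set that determines $\mathcal S(M,\mathcal A)$ has at least $M$ elements. If it is lowpass, it has at least $(\tfrac12-o(1))M\log M$ elements. For large $M$, at least $cM^2$ coefficients are needed to determine all bilevel unions of polygons with at most $M$ vertices in the closed cell, or to recover those in the half-open cell with uniform stability in $L^1$.

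## VII. Conclusion

For weights in a known finite alphabet and objects in the half-open cell, the number of fixed Fourier series coefficients needed to determine 2-D Diracs, lines and polygons is of the same order as the number of vertices. The logarithm that lowpass sets incur is removed by the sublinear detection sets of Section III. The dimension estimate of Section IV extends this saving to all real locations and slopes.

Two questions are not settled here. The first is whether $\mathcal O(M)$ coefficients suffice for arbitrary real or complex weights, for which the conjugation argument is not available. The second is whether the sets of Theorem 1 can be chosen explicitly, with frequencies of polynomial size and an efficient reconstruction algorithm.

## References

[1] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Processing*, vol. 50, pp. 1417–1428, 2002.

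[2] I. Maravić and M. Vetterli, "Exact sampling results for some classes of parametric nonbandlimited 2-D signals," *IEEE Trans. Signal Processing*, vol. 52, pp. 175–189, 2004.

[3] G. Plonka and M. Wischerhoff, "How many Fourier samples are needed for real function reconstruction?" *J. Appl. Math. Comput.*, vol. 42, pp. 117–137, 2013.

[4] B. Diederichs and A. Iske, "Parameter estimation for bivariate exponential sums," in *Proc. Int. Conf. Sampling Theory and Applications*, 2015.

[5] T. Sauer, "Prony's method in several variables: symbolic solutions by universal interpolation," *J. Symbolic Comput.*, vol. 84, pp. 95–112, 2018.

[6] B. Diederichs, M. N. Kolountzakis, and E. Papageorgiou, "How many Fourier coefficients are needed?" *Monatsh. Math.*, vol. 200, pp. 23–42, 2023.

[7] M. Wischerhoff and G. Plonka, "Reconstruction of polygonal shapes from sparse Fourier samples," *J. Comput. Appl. Math.*, vol. 297, pp. 117–131, 2016.

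[8] M. N. Kolountzakis and E. Spyridakis, "Exponential polynomials and identification of polygonal regions from Fourier samples," arXiv:2409.01432, 2024.

[9] H. Levinson and I. Viviano, "Recovery of integer signals from limited DFT samples: lattice methods and stability analysis," arXiv:2608.17024, 2026.

[10] H. B. Mann, "On linear relations between roots of unity," *Mathematika*, vol. 12, pp. 107–117, 1965.

[11] J. H. Conway and A. J. Jones, "Trigonometric diophantine equations (On vanishing sums of roots of unity)," *Acta Arith.*, vol. 30, pp. 229–240, 1976.

[12] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inform. Theory*, vol. 10, pp. 363–377, 1964.

[13] J. Heintz and C. P. Schnorr, "Testing polynomials which are easy to compute," in *Proc. ACM Symp. Theory of Computing*, 1980, pp. 262–272.

[14] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, pp. 553–583, 2002.

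[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer, 1998.
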